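# Strongly Polynomial Reduction of a Separable Allocation Problem with Linear Costs to Equations in One Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resources of $m$ types are to be divided among $n$ activities. Each allocation adds linearly to the potential of its activity and incurs a linear cost. The objective is the total cost plus a sum of strictly convex, continuously differentiable functions of the individual potentials. We show that an exact optimal solution can be found in a number of steps bounded by a polynomial in $m$ and $n$, whatever the data and the functions. A step is an arithmetic operation or comparison on real numbers, a function evaluation, or the exact solution of an equation in one unknown taken from a fixed list.

**Key Words.** Nonlinear allocation problems, generalized networks, strongly polynomial algorithms, parametric linear programming.

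## 1. Introduction

The subject of this paper is the program

$$\text{(NLP)}\quad \min\quad F(x)=\sum_{j=1}^n h_j(y_j)+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij},\tag{1}$$

$$\text{s.t.}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge0.\tag{2}$$

The data are real numbers with $b_i>0$ and $E(i,j)\ge0$. The costs $c_{ij}$ may have either sign. Each $h_j$ is strictly convex and continuously differentiable on $[0,\infty)$. We call the $y_j$ potentials, and regard each pair $e=(i,j)$ as an edge joining row node $i$ to column node $j$.

In a search problem, $x_{ij}$ is the effort of type $i$ spent in region $j$, the term $h_j(y)=V_j\exp(-y)$ is the expected value left undiscovered there, and $c_{ij}$ is the price of a unit of effort. Charnes and Cooper (Ref. 1) solve this case for one resource and no costs. Washburn (Ref. 2) gives a finite method for many resources when $c=0$. It moves among forests, and for separable objectives it solves an equation in one unknown for each tree. Its number of steps is bounded by the number of forests, which is exponential. Lebedev (Ref. 3) allows linear costs. Washburn points out both their value in modeling and the obstacle that they present to his method.

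Our question is whether polynomially many equations in one unknown suffice, with polynomial work between them, even when the costs are present.

Bounds for approximate solution of related problems grow with the accuracy and the data (Refs. 4–5). Végh (Ref. 6) obtains a data-independent bound for separable convex costs on ordinary networks, where all gains are 1, using two oracles for whole-network subproblems. Such bounds are also known for linear Fisher markets and Arctic auctions (Refs. 7–8). For separable quadratic programs, Ref. 9 gives a bound that depends only on the encoding of the constraint matrix. Linear costs on generalized networks are treated in Ref. 10. We know of no published polynomial bound in $m$ and $n$ alone that covers arbitrary gains together with arbitrary functions $h_j$.

We use the recent solution of Smale's ninth problem, due to OpenAI, in the form given in Ref. 11: *a linear program with real data can be solved exactly, or certified infeasible or unbounded, by a deterministic algorithm whose number of arithmetic operations and comparisons is polynomial in the dimensions.*

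Arithmetic alone cannot give such a bound for nonlinear allocation (Ref. 12), so we must say which equations may be solved. Only the values of $h_j$ on $[0,Y_j]$ matter, where $Y_j=\sum_iE(i,j)b_i$. Continue $h_j$ outside this interval by quadratics, so that $p_j=-h_j'$ is a continuous decreasing bijection of the real line. Let $g_j$ be its inverse, and call the graph of $p_j$ *curve $j$*. Put

$$\Phi_j(y,\mu)=h_j(y)+\mu y-\min_{y'}\,[h_j(y')+\mu y'].\tag{3}$$

The minimum is attained at $g_j(\mu)$. Thus $\Phi_j\ge0$, with equality exactly on curve $j$. The permitted equations are

$$\sum_j a_jg_j(a_j\alpha+\gamma_j)=B,\qquad\text{for }\alpha,\text{ where }a_j>0,\tag{4}$$

$$\Phi_j(y,\mu)=B,\qquad\text{for }y\text{ or for }\mu,\tag{5}$$

$$(y-\hat y_j)(p_j(y)-\hat\mu_j)=-t,\qquad\text{for }y,\text{ where }t\ge0,\tag{6}$$

$$u_1(t)=0,\qquad u_1(t)=p_j(u_2(t)),\qquad u_1(t)=-p_j(-u_2(t)),\qquad\text{for }t.\tag{7}$$

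The sum in (4) is over a set of columns. It is Washburn's tree equation with offsets added.

The left side of (6) is nonnegative between $\hat y_j$ and $g_j(\hat\mu_j)$, and falls strictly to $-\infty$ on either side. We denote the two roots by $y_j^-(t)\le y_j^+(t)$. In (7), each of $u_1,u_2$ is a constant plus a nonnegative combination of the continuous increasing functions

$$t,\qquad y_k^+(t),\qquad -y_k^-(t),\qquad p_k(y_k^-(t)),\qquad -p_k(y_k^+(t)),\qquad 1\le k\le n.\tag{8}$$

Every root requested is therefore the zero of a strictly monotone function on a known interval. A *step* is an arithmetic operation, a comparison, an evaluation of some $h_j$ or $p_j$, or the solution of one of (4)–(7).

**Theorem 1.1.** Under the assumptions following (2), a deterministic algorithm finds an exact optimal solution of (NLP) in a number of steps bounded by a polynomial in $m$ and $n$. The polynomial does not depend on $E$, $b$, $c$, or the $h_j$.

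The algorithm keeps upper bounds on the optimal allocations and reduced costs, and uses them to grow trees. The errors of the resulting tree solutions are bounded by rational functions of the gains and of one fixed optimal solution (Section 3). Section 4 turns these solutions into better upper bounds. Such rational functions can occupy only polynomially many scales, and Section 5 shows that this limits the number of iterations.

Several ideas have antecedents. Ordering variables by their present size comes from Vavasis and Ye (Ref. 13), and the trees are grown by Prim's rule. Lemma 2.2 plays the role of Goemans' lemma in Radzik's analysis of Newton's method (Ref. 14). Its proof is a standard use of Siegel's lemma, and we claim no novelty for it. The extrapolation resembles the look-ahead step of Ref. 15. Theorem 4.1 serves the purpose of Megiddo's parametric search (Ref. 16).

## 2. Feasible Pairs and Scales

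Logarithms are to base 2. To say that something *can be computed* means that polynomially many steps suffice.

A *feasible pair* consists of an allocation $x$ satisfying (2) and multipliers $\pi=(\lambda,\mu)$ whose reduced costs

$$s_{ij}=c_{ij}+\lambda_i-E(i,j)\mu_j$$

are nonnegative. Its *gap* is

$$\Delta(x,\pi)=s\cdot x+\sum_j\Phi_j(y_j,\mu_j)\ge0.$$

Since $s\cdot x=c\cdot x+\lambda\cdot b-\mu\cdot y$, the gap equals $F(x)-G(\pi)$, where $G$ depends only on $\pi$. A zero gap therefore proves optimality.

The KKT conditions supply a pair $(x^*,\pi^*)$ with gap zero. We fix one for the analysis, write $F^*=F(x^*)$, and note that $(y_j^*,\mu_j^*)$ lies on curve $j$. Directly from (3),

$$\Phi_j(y,\mu)+\Phi_j(y',\mu')-\Phi_j(y,\mu')-\Phi_j(y',\mu)=(y-y')(\mu-\mu').\tag{9}$$

**Definition 2.1.** A *certificate* is a number $t>0$ together with a positive vector $w$ such that $x_e^*\le w_e$ and $s_e^*\le t/w_e$ for every edge $e$.

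**Lemma 2.1.** Given a feasible pair with gap $\Delta>0$ and a polynomially bounded number $C\ge1$, one can compute a certificate $(t,w)$ with $t\le\Delta/C$, and intervals $I_j\ni y_j^*$ such that

$$|y-y'|\,|p_j(y)-p_j(y')|\le t,\qquad y,y'\in I_j.\tag{10}$$

**Proof.** Suppose that $(x^0,\pi^0)$ has gap at most $\delta$, where $\delta>0$. Define sets of feasible allocations and feasible multipliers by

$$X=\{x:\ s^0\cdot x\le2\delta,\ \ \Phi_j(y_j,\mu_j^0)\le2\delta\text{ for all }j\},$$

$$\Pi=\{\pi:\ s\cdot x^0\le2\delta,\ \ \Phi_j(y_j^0,\mu_j)\le2\delta\text{ for all }j\}.$$

Each condition on $\Phi_j$ confines one variable to an interval found from (5), so both sets are polyhedra. They contain $x^*$ and $\pi^*$, respectively. On them, $F(x)-F^*$ and $F^*-G(\pi)$ are at most $2(n+1)\delta$.

Put $t=8(n+1)\delta$ and $w_e=\max_Xx_e$. Then $w_e>0$, since $b>0$ and $x^0$ satisfies the added inequalities strictly. Also $s_e^*x_e\le F(x)-F^*\le t$ on $X$. Hence $(t,w)$ is a certificate.

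On $X\times\Pi$ we have $\Phi_j(y_j,\mu_j)\le t/2$. By (9), the lengths of the range of $y_j$ on $X$ and the range of $\mu_j$ on $\Pi$ have product at most $t$. Let $I_j$ consist of the $y$ in the first range for which $p_j(y)$ is in the second. This gives (10).

It remains to show that $\delta$ can be halved. Interpolate $\Phi_j(\cdot,\mu_j^0)$ linearly between the points where it equals $k\delta/(4n)$, $0\le k\le8n$. The interpolant is convex and exceeds the function by at most $\delta/(4n)$. Minimizing $s^0\cdot x$ plus the interpolants over $X$ is a linear program, and gives $F(x)\le F^*+\delta/4$. The same construction on $\Pi$ gives $G(\pi)\ge F^*-\delta/4$. Start with $\delta=\Delta$ and halve $\lceil\log(8(n+1)C)\rceil$ times. □

**Definition 2.2.** The *scales* of a set $\Theta$ of positive numbers are the integers $\lfloor\log\log(\tau/\tau')\rfloor$, where $\tau,\tau'\in\Theta$ and $\tau/\tau'\ge2$.

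**Lemma 2.2.** Fix $\omega\in R^k$ and an integer $D\ge1$. Let $\Theta$ consist of the positive numbers $P(\omega)/Q(\omega)$, where $P,Q$ are integer polynomials of degree at most $D$, each with absolute coefficients summing to at most $2^D$. Then $\Theta$ has $O(k^2\log(2kD))$ scales, uniformly in $\omega$.

**Proof.** Let $r_0,\dots,r_k$ be ratios of members of $\Theta$. Write $r_i=P_i(\omega)/Q_i(\omega)$, with degrees at most $2D$ and coefficient sums at most $4^D$. Put

$$d=2D(k+1),\qquad S=2(d+1)^k,\qquad J=(S+1)^{k+1}.$$

The $J$ polynomials $\prod_iP_i^{\alpha_i}Q_i^{S-\alpha_i}$, $0\le\alpha_i\le S$, have coefficients bounded by $2^{dS}$. Together they involve at most $(dS+1)^k\le J/2$ monomials.

Siegel's lemma (Ref. 17) says that at most $J/2$ homogeneous linear equations in $J$ unknowns, with integer coefficients bounded by $M$, have a nonzero integer solution bounded by $JM$. Hence there is a nontrivial relation

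$$\sum_\alpha n_\alpha\prod_ir_i^{\alpha_i}=0,\qquad n_\alpha\text{ integer},\quad |n_\alpha|\le J2^{dS}.$$

Let $B=kS+\log(J^22^{dS})+1$. If $\Theta$ has more than $(k+1)(\lceil\log B\rceil+1)$ scales, we can choose the ratios so that $\log r_0\ge B$ and $\log r_i\ge B\log r_{i-1}$. Order the exponents lexicographically, with $\alpha_k$ most significant. The leading monomial of the relation then exceeds every other by a factor of at least $2^{B-kS}>J^22^{dS}$, so the sum cannot vanish. Finally, $\log B=O(k\log(2kD))$. □

We call $\Theta$ the *values generated by* $\omega$, with the understanding that $D$ is a sufficiently large fixed polynomial in the dimensions of the problem at hand.

## 3. Trial Trees

Let $\epsilon$ be a positive vector of edge weights, and put

$$\chi=\max_e\,x_e^*/\epsilon_e,\qquad\psi=\max_e\,\epsilon_es_e^*.\tag{11}$$

If $\epsilon=w$ for a certificate $(t,w)$, then $\chi\psi\le t$. In Sections 3–5, $\Theta$ denotes the values generated by $(E,x^*,s^*)$.

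**Lemma 3.1.** For each column $J$, one can compute at most $m+n+1$ points on curve $J$ with the following property. Two of them, $(y',\mu')$ and $(y'',\mu'')$, possibly equal, satisfy

$$|y'-y_J^*|\,|\mu''-\mu_J^*|\le\tau_J\le2mn(m+n)\chi\psi,$$

where $\tau_J/(4mn(m+n))$ is zero or belongs to $\Theta$.

**Proof.** *Growing the trees.* Start with the tree $T_0=\{J\}$. Given $T_k$, require $\mu_J=\alpha$ and zero reduced cost on its edges. The multiplier at each node $v$ of $T_k$ then has the form $a_v\alpha+\gamma_v$, with $a_v>0$, $a_J=1$, and $\gamma_J=0$. Put $a_v=0$ off the tree. For every edge $e=(i,j)$, define

$$\rho_e^k=a_i-E(i,j)a_j,\qquad W_k=\max_e|\rho_e^k|\epsilon_e.$$

Let $e_k=(i,j)$ attain the maximum. If $W_k>0$, $E(i,j)>0$, and exactly one end of $e_k$ is in $T_k$, add it to obtain $T_{k+1}$. Otherwise stop and put $L=k$. Note that $L<m+n$, and that the coefficients of a node never change after it joins the tree.

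For $k\le L$, let $\alpha_k$ solve

$$\sum_{j\in T_k}a_jg_j(a_j\alpha+\gamma_j)=\sum_{i\in T_k}a_ib_i.$$

If $W_L>0$, the reduced cost of $e_L$ is an affine function of $\alpha$ with slope $\rho^L_{e_L}\ne0$. In that case let $\alpha_{L+1}$ be its zero. The points of the lemma are $(g_J(\alpha_k),\alpha_k)$.

*Error of a tree.* For $k\le L$, put

$$U_k=\sum_e|\rho_e^k|x_e^*\le mn\chi W_k,\qquad V_k=\sum_{l<k}\frac{s^*_{e_l}}{|\rho^l_{e_l}|}\le\sum_{l<k}\frac{\psi}{W_l}.$$

We claim that at least one of the following holds:

$$\text{(a)}\ \ |g_J(\alpha_k)-y_J^*|\le U_k,\qquad\text{(b)}\ \ |\alpha_k-\mu_J^*|\le V_k.$$

Write the optimal multiplier at a tree node $v$ as $a_v\alpha_v^*+\gamma_v$. A tree edge $e_l=(i,j)$ has $s^*_{e_l}=a_i(\alpha_i^*-\alpha_j^*)$ and $|\rho^l_{e_l}|=a_i$. Thus $|\alpha_v^*-\mu_J^*|\le V_k$ throughout $T_k$. By (2),

$$\sum_{j\in T_k}a_j\big[g_j(a_j\alpha_k+\gamma_j)-g_j(a_j\alpha_j^*+\gamma_j)\big]=\sum_e\rho_e^kx_e^*.$$

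If (b) fails, all terms on the left have the same sign, and the term $j=J$ gives (a). This proves the claim.

Index 0 always satisfies (a), since its sum has only one term. If $W_L=0$, index $L$ satisfies (b), because (a) would then force $\alpha_L=\mu_J^*$.

*The last edge.* Suppose that $W_L>0$. Write $e=e_L=(i,j)$, $\rho=\rho_e^L$, and $\sigma=\min\{a_i,E(i,j)a_j\}$. Let $v=i$ if $\rho>0$, and $v=j$ otherwise. Then

$$s_e^*=\rho(\alpha_v^*-\alpha_{L+1})+\sigma(\alpha_i^*-\alpha_j^*),$$

where the last term is omitted if $\sigma=0$. Hence (b) holds for $k=L+1$, with

$$V_{L+1}=V_L+\frac{s_e^*}{|\rho|}+\frac{\sigma}{|\rho|}\sum_l\frac{s^*_{e_l}}{|\rho^l_{e_l}|}.\tag{12}$$

The sum is over the edges $e_l$ of the tree path from $i$ to $j$, and is omitted if $\sigma=0$.

Each edge of that path has $W_l\ge\sigma\epsilon_e$. Indeed, the cycle formed by the path and $e$ contains a second edge with exactly one end in $T_l$. If this edge is $e$, then $W_l\ge|\rho_e^l|\epsilon_e\ge\sigma\epsilon_e$. Otherwise it is some $e_{l'}$ with $l'>l$. Its value of $|\rho|$ is the same at steps $l$ and $l'$, so $W_l\ge W_{l'}$, and downward induction applies.

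Every term added to $V_L$ in (12) is therefore at most $\psi/W_L$. For every index $k\ge1$ that has been defined, we obtain

$$V_k\le2(m+n)\psi\Big/\min_{l<k}W_l.$$

*Choosing two points.* List the index 0, then all $k\le L$ with $W_k<\min_{l<k}W_l$, and then $L+1$ if it is defined. The first index satisfies (a), the last satisfies (b), and every index satisfies one of them.

If the list has only one member, then $W_0=0$ and we take $\tau_J=0$. Otherwise there are consecutive members $k<k'$ satisfying (a) and (b), respectively. Since $\min_{l<k'}W_l=W_k$, the number $\tau_J=U_kV_{k'}$ obeys the stated bounds.

Each $a_v$ is a product of gains and their reciprocals. Once the signs of the $\rho$'s are fixed, $\tau_J$ is therefore a rational function of $(E,x^*,s^*)$ with polynomial degree and integer coefficients of polynomial length. This proves the last assertion. □

## 4. From Estimates to Certificates

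The trees need not give feasible allocations. Moreover, Lemma 3.1 takes a potential from one point and a multiplier from another, without saying which. This section removes both difficulties. The tool is a theorem on parametric linear inequalities, proved in the Appendix.

**Theorem 4.1.** Let $H$ be a real matrix with $N$ rows, and let $\beta:[\underline t,\bar t\,]\to R^N$ be continuous and nondecreasing in each coordinate. A *crossing query* takes a vector $q\ge0$ and a number $B$, and returns the least $t$ with $q\cdot\beta(t)\ge B$, or reports that there is none. Then the least $t$ for which $H\nu\le\beta(t)$ is solvable can be found, or shown not to exist. The number of crossing queries, evaluations of $\beta$, arithmetic operations, and comparisons is polynomial in the dimensions of $H$.

An *estimate* is a list of points $(\hat y_j,\hat\mu_j)$, one for each column and not necessarily on the curves. Its *error*, which is unknown to the algorithm, is

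$$A=\max_j|\hat y_j-y_j^*|\,|\hat\mu_j-\mu_j^*|.$$

**Lemma 4.1.** From an estimate with error $A$, one can compute a feasible pair with gap at most $27n^2A$.

**Proof.** The function

$$\hat\Delta(x,\pi)=s\cdot x+\sum_j(y_j-\hat y_j)(\mu_j-\hat\mu_j)$$

is affine in $(x,\pi)$, because the terms $\mu\cdot y$ cancel. Using the roots of (6), let $Z(t)$ be the polyhedron of feasible pairs satisfying

$$\hat\Delta(x,\pi)\le nt,\qquad y_j^-(t)\le y_j\le y_j^+(t),\qquad p_j(y_j^+(t))\le\mu_j\le p_j(y_j^-(t)).$$

The rectangle allowed for $(y_j,\mu_j)$ contains $(\hat y_j,\hat\mu_j)$. Checking its corners shows that, throughout it,

$$(y_j-\hat y_j)(\mu_j-\hat\mu_j)\ge-t.\tag{13}$$

Also $(x^*,\pi^*)\in Z(A)$. Since $0\le y_j^*\le Y_j$, a bound $\bar t\ge A$ is known.

Only the right sides of the inequalities defining $Z(t)$ vary, and they do so through the functions (8). Theorem 4.1 applies, with crossing queries answered by the first equation of (7). We obtain the least $t_0$ with $Z(t_0)\ne\emptyset$, and $t_0\le A$.

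*Estimates on the curves.* Suppose that every $(\hat y_j,\hat\mu_j)$ is on its curve. By (9), each $y\in[y_j^-(t),y_j^+(t)]$ satisfies

$$\Phi_j(y,\hat\mu_j)+\Phi_j(\hat y_j,p_j(y))=-(y-\hat y_j)(p_j(y)-\hat\mu_j)\le t.$$

A second use of (9) shows that every pair in $Z(t_0)$ has

$$\Delta=\hat\Delta+\sum_j\big[\Phi_j(y_j,\hat\mu_j)+\Phi_j(\hat y_j,\mu_j)\big]\le3nt_0\le3nA.$$

It is thus enough to replace an arbitrary estimate by one on the curves with error at most $9nA$. We treat each column separately, always using the original sets $Z(t)$.

*Moving a point to its curve.* Suppose that $\hat y_j<g_j(\hat\mu_j)$. The opposite case follows by reversing the signs of $y_j$ and $\mu_j$. For $t\ge t_0$, let $\bar y(t)$ and $\bar\mu(t)$ be the separate maxima of $y_j$ and $\mu_j$ on $Z(t)$. They are nondecreasing and continuous, since the value of a feasible bounded linear program is continuous in its right side. Let $t_1$ be the least $t\ge t_0$ with

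$$\bar\mu(t)\ge p_j(\bar y(t)).\tag{14}$$

The optimal pair shows that $t_1\le A$.

Condition (14) says that $Z(t)$ contains a point with $y_j\ge g_j(\bar\mu(t))$. We can therefore find $t_1$ by Theorem 4.1, provided that we can answer its crossing queries. These ask when

$$u(t)\ge a\,g_j(\bar\mu(t)),$$

where $a\ge0$ and $u$ has the form allowed in (7). The case $a=0$ is immediate. For $a>0$, the condition says that $Z(t)$ contains a point with $\mu_j\ge p_j(u(t)/a)$. A second application of Theorem 4.1 finds the least such $t$, and its own crossing queries are answered by (7). There are only two levels of nesting, so $t_1$ can be computed.

Let $y'$ be the point of $[\hat y_j,g_j(\hat\mu_j)]$ nearest to $\bar y(t_1)$, and put $\mu'=p_j(y')$. Use the coordinates $\xi=y_j-\hat y_j$ and $\eta=\mu_j-\hat\mu_j$, with bars denoting the maxima at $t_1$. By (14),

$$0\le\xi'\le\max\{0,\bar\xi\},\qquad0\le\eta'\le\max\{0,\bar\eta\}.$$

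Since $\hat\Delta$ is affine, every $(x,\pi)\in Z(A)$ satisfies

$$\hat\Delta(x,\pi^*)+\hat\Delta(x^*,\pi)=\hat\Delta(x,\pi)+\hat\Delta(x^*,\pi^*)\le2nA.$$

The left side consists of two nonnegative terms and $2n$ products, each at least $-A$ by (13). Each product is therefore at most $4nA$. As $Z(t_1)\subseteq Z(A)$, this bounds $\bar\xi\eta^*$ and $\xi^*\bar\eta$, and hence also $\xi'\eta^*$ and $\xi^*\eta'$. The primed and starred points both lie on a decreasing curve, so

$$|\xi'-\xi^*|\,|\eta'-\eta^*|=\xi'\eta^*+\xi^*\eta'-\xi'\eta'-\xi^*\eta^*\le8nA+A\le9nA.\qquad\square$$

**Lemma 4.2.** Given $\epsilon>0$, one can compute either an optimal solution or a certificate $(t,w)$ such that

$$t\le\tau\le\chi\psi/2\qquad\text{for some }\tau\in\Theta.$$

**Proof.** Compute the points of Lemma 3.1, which we call trial points. Between each two consecutive trial points on a curve, insert the curve point with their mean potential and the curve point with their mean multiplier. Call all these points, original and inserted, *markers*.

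Maintain intervals $I_j\ni y_j^*$, initially $[0,Y_j]$. A marker is *live* if its potential lies in $I_j$. Form an estimate as follows.

(i) If column $j$ has a live marker, use it as $(\hat y_j,\hat\mu_j)$.

(ii) Otherwise let $\hat y_j$ be the trial potential nearest to $y_j^*$, and $\hat\mu_j$ the trial multiplier nearest to $\mu_j^*$. Both are determined by $I_j$, since no midpoint is live.

Let $A$ be the error of this estimate, and apply Lemma 4.1. If the gap is zero, return the optimal solution. Otherwise $A>0$, and Lemma 2.1 gives a certificate with

$$t\le A/(4mn(m+n)).$$

Intersect the intervals $I_j$ with those of Lemma 2.1. If some marker has ceased to be live, form a new estimate and repeat. There are $O(n(m+n))$ repetitions.

If no marker has ceased to be live, return the certificate. Let column $j$ attain $A$. It cannot be in case (i), since (10) would give $A\le t<A$. It is therefore in case (ii), and Lemma 3.1 gives $A\le\tau_j$. Take $\tau=\tau_j/(4mn(m+n))$. □

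## 5. The Algorithm

Applying Lemma 4.2 with $\epsilon=w$ at least halves $t$. To obtain longer steps, the algorithm also tries weights extrapolated from earlier certificates. Products and quotients of vectors are componentwise.

**Allocation Algorithm.**

Step 1. Choose any feasible $x$. Put $\mu_j=p_j(y_j)$ and $\lambda_i=\max_j[E(i,j)\mu_j-c_{ij}]$. Stop if the gap is zero. Otherwise obtain a certificate $(t_0,w^0)$ from Lemma 2.1, and put $r=0$.

Step 2. For each $q=0,\dots,r$, apply Lemma 4.2 with $\epsilon=(w^r)^2/w^q$. Stop if an optimal solution is returned.

Step 3. Among the certificates returned, let $(t_{r+1},w)$ have the smallest first component.

Step 4. Let $w_e^{r+1}$ be the point of $[w_e^rt_{r+1}/t_r,\ w_e^r]$ nearest to $w_e$. Increment $r$ and return to Step 2.

**Proof of Theorem 1.1.** Step 4 preserves the certificate property. If it lowers $w_e$, the allocation bound is the preceding one and the reduced cost bound is weakened. If it raises $w_e$, the roles are reversed. It also makes both $w^r$ and $t_r/w^r$ nonincreasing in $r$.

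It remains to bound the number of iterations. Let $K\ge1$ be the polynomial bound on the scales of $\Theta$ from Lemma 2.2. Put

$$\ell_r=-\log t_r,\qquad\delta_r=\ell_{r+1}-\ell_r.$$

The call with $q=r$ supplies $\tau_r\in\Theta$ such that $\theta_r=-\log\tau_r$ satisfies

$$\ell_r+1\le\theta_r\le\ell_{r+1}.\tag{15}$$

The positive differences of the $\theta_r$ are at least 1, and lie in at most $K$ dyadic intervals $[2^a,2^{a+1})$.

For each positive $x_e^*$, define a function $d(r)=\log(w_e^r/x_e^*)$. For each positive $s_e^*$, define $d(r)=\log(t_r/(w_e^rs_e^*))$. There are at most $2mn$ such functions. Each is nonnegative and satisfies

$$0\le d(q)-d(r)\le\ell_r-\ell_q,\qquad q\le r.\tag{16}$$

For the weights in Step 2, $\log\chi$ is the largest value of $d(q)-2d(r)$ among functions of the first kind. Likewise, $\log\psi$ is the largest such value among functions of the second kind, plus $\log(t_r^2/t_q)$. Lemma 4.2 gives

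$$\delta_r\ge\ell_r-\ell_q-2\max_d\,[d(q)-2d(r)].\tag{17}$$

We claim that every block of $C_0K$ consecutive iterations, for a suitable absolute constant $C_0$, contains indices $q<r$ with

$$\delta_{q-1}\le2\delta_q,\qquad\delta_r<(\ell_r-\ell_q)/2.\tag{18}$$

As long as the first inequality fails for successive $q$, (15) gives

$$\delta_q\le\theta_{q+1}-\theta_{q-1}\le2\delta_{q-1}.$$

These differences at least halve every three iterations. A suitable $q$ therefore appears within $O(K)$ iterations.

Fix this $q$. As long as the second inequality fails for successive $r>q$, the number $\ell_r-\ell_q$ grows by a factor of at least $3/2$ per iteration. Moreover,

$$\ell_r-\ell_q\le\theta_r-\theta_{q-1}\le3(\ell_{r+1}-\ell_q).$$

These differences at least double every six iterations. A suitable $r$ appears within $O(K)$ further iterations, which proves the claim.

Given (18), put $\Lambda=\ell_r-\ell_q$. By (17), some $d$ has $d(q)-2d(r)>\Lambda/4$. Together with (16), this yields

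$$d(r)<d(q)/2,\qquad\Lambda/4<d(q)<2\Lambda.$$

By (15) and (18), we also have $\Lambda\le\theta_r-\theta_{q-1}\le4\Lambda$. Thus $d(q)$ is within a constant factor of a difference of two $\theta$'s. It lies in one of $O(K)$ fixed dyadic intervals, and by iteration $r$ it has left that interval permanently.

This can happen only $O(K)$ times for each function $d$. There are consequently $O(mnK)$ disjoint blocks, and the algorithm stops within $O(mnK^2)$ iterations. It stops only at an optimal solution. □

Three observations delimit the result.

(a) Reference 11 is used only to solve linear programs. Without it, the proof still reduces (NLP) to polynomially many steps and linear programs of polynomial size.

(b) The count is in the real-number model with exact roots. No bound on bit lengths is claimed, and the degree of the polynomial is large. Equations (5)–(7) go beyond those solved in Ref. 2, and nothing here bounds the pivots of that method.

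(c) The network structure is essential in Lemma 3.1, and separability is used throughout. The theorem does not cover side constraints or nonseparable objectives.

## 6. Appendix: Proof of Theorem 4.1

We use the following *extrapolating search* twice. It maintains a positive vector $v\in R^N$ and proceeds in rounds, with round $k$ making $k$ calls to a subroutine. Let $u$ be the value of $v$ at the start of the current round. Each call receives $\epsilon=v^2/u$. It either ends the search or lowers at most one coordinate of $v$ to a positive value.

**Lemma 6.1.** Let $\Theta$ have at most $K\ge1$ scales. Suppose that none of the first $R$ calls ends the search, and that some $z\ge0$ has the following properties during these calls:

(i) $z\le v$ always;

(ii) whenever $z\le\epsilon$, the call lowers some $v_l$ so that $v_l\le\tau\le\epsilon_l/2$, with $\tau\in\Theta$.

Then $R=O(N^2K^2)$.

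**Proof.** At the start of a round, $z\le\epsilon=v$. While $z\le\epsilon$ continues to hold, let $\tau_1,\tau_2,\dots$ belong to the successive calls that lower a fixed coordinate $l$. The numbers $T_a=\log(u_l/\tau_a)$ satisfy $T_1\ge1$ and $T_{a+1}\ge2T_a+1$. The differences $T_a-T_1$, $a\ge2$, give distinct scales, so there are at most $K+1$ such calls.

Each complete round longer than $N(K+1)$ therefore contains a first call that destroys $z\le\epsilon$. Charge the round to the coordinate $l$ lowered by this call. Then $z_l>v_l^2/u_l>0$, so

$$\log(v_l/z_l)<\tfrac12\log(u_l/z_l),\qquad v_l\le\tau\le u_l/2.$$

Let $f_1,\dots,f_b$ be the values of $\log(\tau/z_l)$ in the successive rounds charged to $l$. They are nonnegative. Since $v_l$ never increases, the displayed inequalities give $f_{a+1}\le f_a-1$ and $f_{a+2}\le f_a/2$.

The differences $f_a-f_b$, $a<b$, are thus at least 1 and at least halve every two terms. Hence $b\le2K+1$. There are $O(NK)$ rounds altogether, each of length $O(NK)$. □

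We turn to the setting of Theorem 4.1. All linear programming solutions below are taken to be basic, which can be arranged by Gaussian elimination. By Cramer's rule, their coordinates are ratios of minors of the constraint data, regardless of the objective.

Call a right side $\beta$ *feasible* if $H\nu\le\beta$ is solvable. By Farkas' lemma, this means that $q\cdot\beta\ge0$ for all $q$ in

$$Q=\{q\ge0:\ q^TH=0\}.$$

Rows on which all of $Q$ vanishes may be deleted. After testing the endpoints, we may assume that $\beta(\underline t)$ is infeasible and $\beta(\bar t)$ is feasible. Let $t^*$ be the least feasible parameter, and put $\beta^*=\beta(t^*)$.

Say that coordinate $k$ *reaches $a$ early* if $\beta_k(t)\ge a$ for some $t<t^*$. For any $k$ and $a$, we can establish either that $k$ reaches $a$ early or that $\beta_k^*\le a$. To do so, find the least $t$ with $\beta_k(t)\ge a$. If there is none, then $\beta_k^*\le a$. If $\beta(t)$ is infeasible, then $t<t^*$. If it is feasible, then $t>\underline t$, and continuity gives $\beta_k^*\le\beta_k(t)=a$. We call this a *test* of $k$ at $a$.

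**Lemma 6.2.** Given $t'<t^*$, put $\delta=\beta^*-\beta(t')$ and $C=2N^2$. With polynomial work, one can find a vertex $q$ of $\{q\in Q:\sum_kq_k=1\}$ and a number $U>0$ such that

$$q\cdot\beta^*\le U\le q\cdot\delta/C.$$

**Proof.** Maintain a set $S$ of settled coordinates, initially empty. For each $k\in S$, we have numbers $\ell_k$ and $r_k>0$ such that $k$ reaches $\ell_k$ early and

$$\beta_k^*\le\ell_k+r_k,\qquad r_k\le\delta_k/C.$$

For $k\notin S$, put $\ell_k=\beta_k(t')$. Define

$$P=\{p\ge0:\ p_k=0\text{ for }k\in S,\ \ \ell+p\text{ is feasible}\}.$$

Run an extrapolating search on the coordinates outside $S$, keeping $v_k\ge\delta_k$. Start with $v_k=1+\beta_k(\bar t)-\ell_k$, and extend $v$ and $\epsilon$ by zero on $S$. A call has three cases.

*Case 1: $\ell+v$ is infeasible.* Find a vertex $q$ with $q\cdot(\ell+v)<0$. Then

$$0\le q\cdot\beta^*<\sum_{k\in S}q_kr_k\le q\cdot\delta/C.$$

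Take this sum as $U$ and finish.

*Case 2: $\ell+v$ is feasible, but no $p\in P$ has $p\le\epsilon$.* Do nothing.

*Case 3: some $p\in P$ has $p\le\epsilon$.* Minimize $\sum_{k\notin S}p_k/\epsilon_k$ over $P$, as a linear program in $(p,\nu)$. The solution has $p\le N\epsilon$.

Test each $k$ with $p_k>0$ at $\ell_k+p_k$. If all these values were reached early, some $t<t^*$ would have $\beta(t)\ge\ell+p$, which is impossible. We therefore find $k$ with $p_k>0$ and $\delta_k\le p_k$.

Now test this $k$ at $\ell_k+p_k/(2N)$. If the test gives $\delta_k\le p_k/(2N)$, set $v_k=p_k/(2N)$. This number is at most $\epsilon_k/2$, and is among the values generated by $(H,\ell)$.

Otherwise put $r_k=p_k/(2NC)$, so that $r_k\le\delta_k/C$. Testing at $\ell_k+ar_k$ for the integers $C\le a\le2NC$ settles $k$. Add it to $S$ and begin a new search.

There are at most $N+1$ searches. To bound the length of one, suppose that its call $R+1$ is not in Case 1. The vector $v$ at the start of that call belongs to $P$. Take it as $z$ in Lemma 6.1. It lies below all earlier $v$, and whenever $z\le\epsilon$ the call was in Case 3. Lemmas 2.2 and 6.1 bound $R$ by a polynomial. □

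**Proof of Theorem 4.1.** Let $z\ge0$ be the slack vector of a solution of $H\nu\le\beta^*$. Then $q\cdot\beta^*=q\cdot z$ for every $q\in Q$.

Run an extrapolating search with $v\ge z$. To initialize $v_k$, choose $q\in Q$ with $q_k=1$ and put $v_k=1+q\cdot\beta(\bar t)$. A call with weights $\epsilon$ proceeds as follows.

For each $k$, let $q^k$ minimize $q\cdot\epsilon$ over $\{q\in Q:q_k=1\}$. By crossing queries, find the least $t'$ such that $q^k\cdot\beta(t')\ge0$ for all $k$. Then $t'\le t^*$. If $\beta(t')$ is feasible, end the search with $t^*=t'$.

Otherwise $\delta=\beta^*-\beta(t')\ge0$ satisfies

$$\delta_k\le q^k\cdot\delta\le q^k\cdot\beta^*=q^k\cdot z.$$

Obtain $q$ and $U$ from Lemma 6.2, and let $l$ maximize $q_l\epsilon_l$. Then

$$z_l\le\frac{U}{q_l}\le\tau,\qquad\text{where }\ \tau=\frac{\sum_kq_k\,(q^k\cdot z)}{2N^2q_l}.$$

Replace $v_l$ by $\min\{v_l,U/q_l\}$. The number $\tau$ is positive and is among the values generated by $(H,z)$.

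Suppose that $z\le\epsilon$. The choice of $q^k$ and of $l$ gives, for every $k$,

$$q_k\,(q^k\cdot z)\le q_k\,(q^k\cdot\epsilon)\le q\cdot\epsilon\le Nq_l\epsilon_l.$$

Hence $\tau\le\epsilon_l/2$. By Lemmas 2.2 and 6.1, the search ends after polynomially many calls, and it can end only by finding $t^*$. □
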